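# The smallest coordinate of an empty simplex: Howe's bound in higher dimensions

Claude

*Autonomous unpublished manuscript*

## 1 Howe's theorem and its successors

Scarf (1986) closes his essay on tests for optimality with a question about simplices. Let $a=(a_1,\dots,a_n)$ be a vector of positive integers, with $n\ge2$, and let $\Delta(a)$ be the convex hull of $a$ and the unit vectors $e_1,\dots,e_n$. Call $a$ *empty* if the only lattice points of $\Delta(a)$ are its vertices. Which vectors are empty? For $n=3$ the answer is Howe's theorem (Scarf 1985; see also White 1964): one coordinate equals 1 and the other two are coprime. Scarf knew of no counterpart for larger $n$.

The surprising part of Howe's theorem is that one coordinate stays small, however large the simplex becomes. Algebraic geometers met the same phenomenon independently (Kawakita 2001). A vector $a$ with greatest common divisor 1 defines a weighted blowup of affine space. The blowup is terminal when $a$ is empty, and it is $\varepsilon$-log canonical when $\varepsilon\Delta(a)$ has no interior lattice point. Birkar conjectured that the latter condition bounds $\min a_j$ in terms of $n$ and $\varepsilon$.

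Y. Chen (2019) proved this for $n=3$. Sankaran and Santos (2021) proved it for every $n$, by a finiteness argument that supplies no numerical bound. For $n=4$ they used the classification of Iglesias-Valiño and Santos (2021) to show that an empty vector has $\min a_j\le32$, and that $\min a_j\le6$ with finitely many exceptions.

I shall determine how these bounds grow. Fix a positive integer $q$ and put

$$u_1=q,\qquad u_{j+1}=u_j(u_j+1).$$

For $q=1$ this is the sequence $1,2,6,42,1806,\dots$, whose terms are one less than Sylvester's numbers.

**Theorem 1.1.** Let $q=1$, and let $o(1)$ denote a quantity depending only on $n$ and tending to zero as $n\to\infty$.

(i) For each $n\ge3$, all but finitely many empty vectors satisfy $\min a_j\le(2+o(1))u_{n-2}^2$. Infinitely many have $\min a_j=u_{n-2}(2u_{n-2}-1)$.

(ii) Every empty vector satisfies $\min a_j\le(2+o(1))u_{n-1}^2$. For each $n\ge4$ there is one with $\min a_j=u_{n-1}(u_{n-1}-2)/2$.

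Part (i) is asymptotically exact. Its lower bounds are $1,6,66,3486,\dots$, and they begin with the numbers of Howe and of Sankaran and Santos. Part (ii) shows that the exceptional vectors raise the bound to roughly its square, which it determines within a factor of $4+o(1)$.

The upper bounds hold more generally. Call $a$ *$q$-hollow* if $q^{-1}\Delta(a)$ has no interior lattice point. From now on, $o(1)$ depends only on $n$ and $q$ and tends to zero as $n+q\to\infty$.

**Theorem 1.2.** (i) Every $q$-hollow vector satisfies $\min a_j\le(2+o(1))u_{n-1}^2$. If $n\ge5$ or $q\ge2$, it also satisfies $\min a_j\le n\,u_{n-1}^2$.

(ii) For each $n\ge3$ and each $q$, all but finitely many $q$-hollow vectors satisfy $\min a_j\le(2+o(1))u_{n-2}^2$.

(iii) Both bounds with constant $2+o(1)$ are attained within a factor of $1-o(1)$ by vectors with greatest common divisor 1, the second by infinitely many.

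**Corollary 1.3.** Fix $n\ge2$. The largest possible smallest weight of an $\varepsilon$-log canonical weighted blowup of affine $n$-space is asymptotic to $2\varepsilon^{-2^{n-1}}$ as $\varepsilon\to0$.

Doubly exponential bounds are familiar for lattice simplices that contain interior lattice points (Hensley 1983; Pikhurko 2001; Averkov, Krümpelmann, and Nill 2015, 2020). They are also known for related invariants of toric varieties and their contractions (Ambro 2016; B. Chen 2023). What is new here is the asymptotically exact value of the bound, together with empty examples of the same order. I do not obtain a list of all empty vectors.

## 2 Lattice points beneath the base

Write $\sum x$ for the sum of the coordinates of $x$, and put $D=\sum a-1$. A vector is *positive* if all its coordinates are. Consider the group

$$G(a)=\{(h-ta,\;t):h\in\mathbb Z^n,\ t\in\mathbb R\}\subset\mathbb R^{n+1}.$$

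Let $0<\varepsilon\le1$. In barycentric coordinates, the interior lattice points of $\varepsilon\Delta(a)$ correspond to the positive points of $G(a)$ with sum $\varepsilon$.

**Lemma 2.1.** The simplex $\varepsilon\Delta(a)$ has an interior lattice point if and only if $G(a)$ has a positive point with sum less than $\varepsilon$.

The sum is $\sum h-tD$, so a slight increase in $t$ lowers it. Conversely, given a positive point with sum less than $\varepsilon$, decrease $t$. The first $n$ coordinates increase, and at $t=0$ the sum is $\sum h\ge n>\varepsilon$. It therefore equals $\varepsilon$ at some positive $t$. This proves the lemma.

In particular, the absence of interior lattice points persists when $\varepsilon$ is decreased. Corollary 1.3 then follows from Theorem 1.2 with $q=\lceil1/\varepsilon\rceil$ and $q=\lfloor1/\varepsilon\rfloor$, since $u_{n-1}\sim q^{2^{n-2}}$ as $q\to\infty$.

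Call a subgroup $G$ of $\mathbb R^{n+1}$ *hollow* if it contains $\mathbb Z^n\times\{0\}$ and has no positive point with sum $1/q$. An *anchor* of $G$ is a point $z=(\alpha,-\delta)\in G$ with sum $1/q$ for which $\alpha$ is positive and $\delta>0$. In $G(a)$, the anchors are the lattice points that lie beyond the facet opposite the apex and strictly within all the other facets. The origin gives the anchor $(a,-1)/(qD)$, for which $\alpha_j/\delta=a_j$.

New anchors are produced by the operation

$$z\mapsto Nz-(g,0),\qquad g\in\mathbb Z^n,\quad N=1+q\textstyle\sum g\ge1.\tag{1}$$

It preserves the sum $1/q$, and it preserves the ratio $\alpha_j/\delta$ whenever $g_j=0$.

**Lemma 2.2.** If an anchor of a hollow group has $\alpha_n\ge M\delta$, with $M\ge1$, then

$$M\alpha_1\cdots\alpha_{n-1}\le q.$$

It suffices to show that $\alpha_1\cdots\alpha_n\le q\delta$. The map $h\mapsto h-q(\sum h)\alpha$ has determinant $1-q\sum\alpha=-q\delta$. If the inequality fails, Minkowski's theorem provides a nonzero integral $h$ with

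$$|h_j-m\alpha_j|<\alpha_j\quad\text{for all }j,\qquad m=q\textstyle\sum h\ge0.$$

We have $\sum_{j<n}\alpha_j\le1$, so $m=0$ would force $h=0$. Hence $m\ge1$, every $h_j$ is positive, and in fact $m\ge n\ge2$. But then $(h,0)-(m-1)z$ is a positive point of $G$ with sum $1/q$. This contradiction proves the lemma.

The task is now to find an anchor with a large product while keeping the ratio $\alpha_n/\delta$ large. Passing to a better lattice point before applying Minkowski's theorem is an idea of Pikhurko (2001), refined by Averkov, Krümpelmann, and Nill (2020).

## 3 Approximation from one side

Put $\sigma_j=1/(u_j+1)$. The recursion for $u_j$ gives

$$\sigma_1+\dots+\sigma_r=\frac1q-\frac1{u_{r+1}},\qquad \sigma_1\cdots\sigma_r=\frac q{u_{r+1}}.$$

Call a nonnegative vector $x\in\mathbb R^r$ *irreducible* if $\sum x<1/q$ and no $g\in\mathbb Z^r$ satisfies $g\le Nx$ with $N=1+q\sum g\ge2$. Deleting coordinates preserves irreducibility.

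The first three lemmas are known in substance. They come from Hensley (1983), Averkov (2012), Averkov, Krümpelmann, and Nill (2015), and, for general $q$, Ambro (2016). The induction is that of Soundararajan (2005). I include the short proofs.

**Lemma 3.1.** Let $x\in\mathbb R^r$ and $E=1/q-\sum x>0$. If $0<\tau_i\le1$ and $\prod\tau_i>qE$, there is a $g\in\mathbb Z^r$ with $N=1+q\sum g\ge2$ and $|g_i-(N-1)x_i|<\tau_i$ for all $i$.

The map $g\mapsto g-q(\sum g)x$ has determinant $qE$, so Minkowski's theorem gives a nonzero solution of the inequalities. Its sum cannot vanish, since $\tau_i\le1$, and we choose its sign to make the sum positive. This proves the lemma. Taking $\tau=x$, we see that a positive irreducible vector satisfies

$$\textstyle\prod x_i\le qE.\tag{2}$$

**Lemma 3.2.** Let $y_1\ge\dots\ge y_r>0$, let $s_i>0$, and let $E\ge0$. If $\sum_{i\ge j}s_i\le E+\sum_{i\ge j}y_i$ for all $j$, then $\prod y_i\ge e^{-E/y_r}\prod s_i$.

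With the convention $1/y_0=0$, this follows from

$$\sum_i\log\frac{s_i}{y_i}\le\sum_i\frac{s_i-y_i}{y_i}=\sum_j\Big(\frac1{y_j}-\frac1{y_{j-1}}\Big)\sum_{i\ge j}(s_i-y_i)\le\frac E{y_r}.$$

**Lemma 3.3.** An irreducible $x\in\mathbb R^r$ satisfies $\sum x\le1/q-1/u_{r+1}$.

Arrange $x$ in decreasing order and use induction on $r$. If the inequality fails for $x$ but holds for its proper initial segments, every tail sum of $x$ exceeds the corresponding tail sum of $(\sigma_1,\dots,\sigma_r)$. Then $x$ is positive, and Lemma 3.2 gives $\prod x_i\ge q/u_{r+1}>q(1/q-\sum x)$, contrary to (2). This proves the lemma.

The anchors we construct will be irreducible only after a number $\gamma$ is subtracted from their coordinates. A direct estimate then loses a factor of order $n$. The next lemma recovers it by one more use of (1).

**Lemma 3.4.** Let $\alpha_1\ge\dots\ge\alpha_r\ge\gamma>0$ and $R=1/q-\sum\alpha_i$. Suppose that $(\alpha_i-\gamma)_{i\le r}$ is irreducible and that $\gamma\le R\le3\alpha_r$. Then there is a $g\in\mathbb Z^r$, with $N=1+q\sum g\ge1$, such that $\alpha'=N\alpha-g$ is positive and

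$$NR\prod_{i\le r}\min(\alpha_i',\tfrac12)\ge(1-o(1))\frac q{u_{r+1}^2}.$$

The error depends only on $r$ and $q$ and tends to zero as $r+q\to\infty$. For $r=0$ the conclusion holds without hypotheses.

If $r=0$ we take $N=1$ and have $R=1/q$. Let $r\ge1$, and write

$$U=u_{r+1},\quad v=u_r,\quad x_i=\alpha_i-\gamma,\quad E=R+r\gamma,\quad P=\textstyle\prod\alpha_i.$$

Lemma 3.3 gives $E\ge1/U$, and hence $R\ge1/((r+1)U)$. Applied to initial segments, it gives $\sum_{i\ge j}x_i\ge1/u_j-E$. By Lemma 3.2,

$$P\ge e^{-E/\alpha_r}\,q/U.\tag{3}$$

Now $E\le(r+3)\alpha_r$, and at most one $\alpha_i$ exceeds $\frac12$. So $g=0$ suffices if $R\ge2e^{r+3}/U$.

Otherwise $E\le C/U$, where $C=2(r+1)e^{r+3}$. We have $v\ge q$, and $v\ge2^{2^{r-2}}$ for $r\ge2$. It follows that $C/v\to0$, and that the numbers

$$\omega=(C/v)^{1/r},\qquad \mu=\big(2(r+1)\omega\big)^{1/r}$$

satisfy $r\mu\to0$ as $r+q\to\infty$. We may assume $r+q$ so large that $C<v$ and $\mu\le\frac12$.

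Since $x_r\ge1/v-E>0$ and $E\le C/v^2$, we have $E/\alpha_r=o(1)$. Thus (3) yields $P\ge(1-o(1))q/U$. From (2) we get $x_r^r\le qC/U\le C/v$, so that $\alpha_r=x_r+\gamma\le2\omega$. Also $\alpha_1\le\sigma_1+\gamma\le\frac12+o(1)$.

If $(1-\mu)^rP\le qR$, then $R\ge(1-o(1))/U$, and again $g=0$ suffices. If not, apply Lemma 3.1 to $\alpha$ with $\tau=(1-\mu)\alpha$. The resulting $g$ gives $\alpha_i'>\mu\alpha_i$ for every $i$. Moreover $g_r>(N-2)\alpha_r\ge0$, so $N\alpha_r>g_r\ge1$ and $N>1/(2\omega)$. Consequently

$$NR\prod\min(\alpha_i',\tfrac12)\ge\frac{\mu^rP}{2\omega(r+1)U}=\frac PU.$$

This proves Lemma 3.4.

## 4 The bound without exceptions

Theorem 1.2(i) is the case $G=G(a)$ of the following statement.

**Theorem 4.1.** Let $n\ge2$ and $M\ge1$. If a hollow group in $\mathbb R^{n+1}$ has an anchor with $\alpha_j\ge M\delta$ for all $j$, then $M\le(2+o(1))u_{n-1}^2$. If $n\ge5$ or $q\ge2$, then also $M\le n\,u_{n-1}^2$.

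Replace the group by the subgroup generated by this anchor and $\mathbb Z^n\times\{0\}$. The possible values of $\delta$ are then discrete. Anchors with all $\alpha_j\ge M\delta$ satisfy $nM\delta\le1/q+\delta$, so we may choose one with $\delta$ largest. Put $\gamma=M\delta$, and order the coordinates so that $\alpha_1\ge\dots\ge\alpha_n$. The vector $(\alpha_j-\gamma)_{j<n}$ is irreducible, for otherwise (1) would give an anchor of the same kind with a larger $\delta$.

Apply Lemma 3.4 to the first $r=n-2$ coordinates. Its hypotheses hold, since

$$\gamma\le R=\alpha_{n-1}+\alpha_n-\delta\le2\alpha_{n-1}.$$

Extend the resulting $g$ by two zeros and perform (1). The new anchor has $\alpha_{n-1}'\ge NR/2$ and $\alpha_n'\ge M\delta'$. Lemma 2.2 gives

$$\frac M2\,(1-o(1))\frac q{u_{n-1}^2}\le q,$$

which is the first assertion.

For the second, return to the anchor with largest $\delta$ and put $T_j=\alpha_j+\dots+\alpha_{n-2}$. Since $\gamma\le\alpha_n\le\alpha_{n-1}$, Lemma 3.3 applied to the first $j-1$ coordinates gives

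$$T_j+(j+1)\alpha_{n-1}\ge1/u_j\qquad(1\le j\le n-1).\tag{4}$$

For $j\le n-2$ we have $\alpha_{n-1}\le T_j/(n-1-j)$, and so

$$T_j\ge\frac{n-1-j}{n\,u_j}\ge\frac1{u_{j+1}}.\tag{5}$$

The last step requires $(u_j+1)(n-1-j)\ge n$, which holds whenever $u_j\ge j+1$. The only other cases are $q=1$ with $j=1,2$, and there it holds for $n\ge5$.

Consider the $n-1$ numbers $\alpha_1,\dots,\alpha_{n-2},n\alpha_{n-1}$. The sum of the $n-j$ smallest is either $T_j+n\alpha_{n-1}$ or $T_{j-1}$, and by (4) and (5) it is at least $1/u_j$. This is the corresponding tail sum of $(\sigma_1,\dots,\sigma_{n-2},1/u_{n-1})$. Lemma 3.2 therefore gives $n\alpha_1\cdots\alpha_{n-1}\ge q/u_{n-1}^2$, and Lemma 2.2 completes the proof of Theorem 4.1.

## 5 Infinite families

We turn to Theorem 1.2(ii), and let $n\ge3$. By Theorem 4.1 the smallest coordinate takes only finitely many values; for $q=1$ we use the fact that a 1-hollow vector is 2-hollow. It is therefore enough to suppose that infinitely many $q$-hollow vectors have $a_n=\min a_j=M$, and to prove that

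$$M\le(2+o(1))u_{n-2}^2.\tag{6}$$

Like Sankaran and Santos, I use a theorem of Lawrence (1991): *for each open subset of a torus $\mathbb R^d/\mathbb Z^d$, the closed subgroups that miss it are all contained in finitely many closed subgroups that miss it.* Apply this to the image of the set of positive points with sum less than $1/q$. By Lemma 2.1, two of our vectors, say $a$ and $a+p$ with $\sum p\ne0$, have their groups inside the same member of the finite list. Here $p_n=0$. The group

$$G=\mathbb Z^{n+1}+\mathbb R(a,-1)+\mathbb R(p,0)$$

thus has no positive point with sum less than $1/q$. Since a motion along $(p,0)$ changes the sum, $G$ is hollow.

Put

$$b=a-\frac D{\sum p}\,p,\qquad Z=\{\zeta\in\mathbb Z^n+\mathbb Rp:\ \zeta_n=0,\ \textstyle\sum\zeta=1/q\}.$$

Then $\sum b=1$, $b_n=M$, and $G$ contains the line $\mathbb R(b,-1)$. The set $Z$ is discrete, since $q(\sum p)\zeta$ is integral.

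A pair $(\zeta,\delta)$ with $\zeta\in Z$ and $\delta>0$ determines a point $z=(\alpha,-\delta)$ of $G$ with sum $1/q$, where

$$\alpha=\zeta+\delta b,\qquad \alpha_n=M\delta,\qquad \textstyle\sum_{l<n}\alpha_l\le1.$$

The anchor $(a,-1)/(qD)$ arises from $\zeta=p/(q\sum p)$. When $g_n=0$, operation (1) replaces $(\zeta,\delta)$ by the pair $(N\zeta-g,N\delta)$.

The presence of a whole line in $G$ allows us to omit one factor from Lemma 2.2 and to enlarge another.

**Lemma 5.1.** Suppose that $(\zeta,\delta)$ determines an anchor. Let $i$ and $k$ be distinct indices less than $n$, with $\rho=\zeta_k/\alpha_k>0$. Then

$$Mw\prod_{l\ne i,k,n}\alpha_l\le q,\qquad\text{where}\quad w=\min\Big\{\frac{1+\alpha_i}2,\ \alpha_i+\frac{|\alpha_i-\zeta_i|}{\max(2,\rho)}\Big\}\ge\alpha_i.$$

To prove this, choose a positive integer $c$ and a number $0<\kappa\le1$ such that

$$\kappa+|1-\rho|=c\rho,\qquad \bar L:=\frac\kappa{\kappa+|1-\rho|}\ge\frac1{\max(2,\rho)}.$$

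For $\rho\ge1$, take $c=\kappa=1$. For $\rho<1$, take $c$ with $2-2\rho\le c\rho\le2-\rho$, so that $1-\rho\le\kappa\le1$.

Let $B$ be the open box in $\mathbb R^n$, centered at the origin, with side $\kappa\alpha_k$ in direction $k$ and side $\alpha_l$ in every other direction $l$. Let $\pi$ be the projection along $b$ onto the hyperplane $y_n=0$, and put

$$\Gamma=\{h-q(\textstyle\sum h)\zeta:\ h\in\mathbb Z^n,\ h_k=0,\ \sum h\in c\mathbb Z\}.$$

This group is generated by $c(e_n-q\zeta)$ and the vectors $e_l-e_n$ with $l\ne k,n$. Together with $b$, these have determinant $\pm cq\zeta_k$; the matrix is triangular when the last coordinate is replaced by the coordinate sum. Hence $\pi(\Gamma)$ is a lattice of covolume $cq\zeta_k/M$.

*Two points of $\pi(B)$ that are congruent modulo $\pi(\Gamma)$ differ by an integral vector whose $k$th coordinate is zero.* To see this, let $y,y'\in B$ and suppose that

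$$y-y'=h-q(\textstyle\sum h)\zeta+s\delta b,$$

with $h$ as in the definition of $\Gamma$. Interchanging $y$ and $y'$ if necessary, assume $h_n\ge0$. The two points $z\pm(y-y',-s\delta)$ lie in $G$, have sum $1/q$, and have their first $n$ coordinates positive. Since $G$ is hollow, $|s|\le1$.

For the plus sign, the first $n$ coordinates add to $1/q+(1+s)\delta$, while the $n$th alone is $h_n+(1+s)M\delta$. Therefore $h_n=0$. The $k$th coordinate gives

$$q\,|\textstyle\sum h|\,\zeta_k<\kappa\alpha_k+|\alpha_k-\zeta_k|=c\zeta_k,$$

so $\sum h=0$. Thus $\pi(y)-\pi(y')=h$, as claimed.

Let $V$ be the volume of $\pi(B)$ after all coordinates other than the $k$th are reduced modulo 1. Choose in $\pi(B)$ a measurable set of representatives for this reduction. By the claim, no two of them are congruent modulo $\pi(\Gamma)$, and so

$$V\le cq\zeta_k/M.\tag{7}$$

It remains to bound $V$ from below. The set $\pi(B)$ is swept out by the section $B\cap\{y_n=0\}$ as it is translated by the first $n-1$ coordinates of $s\delta b$, with $|s|<\frac12$. Its $k$th coordinate $\xi$ ranges over an interval of length $c\zeta_k$. For each $\xi$, the values of $s$ at which $\xi$ occurs form an interval, of length $L(\xi)$ say. The integral of $L$ is $\kappa\alpha_k$, so its mean is $\bar L$. Moreover,

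$$L(\xi)\le\min(1,\kappa/|1-\rho|)\le2\bar L.$$

Put $\beta=w-\alpha_i$, so that $2\beta\le1-\alpha_i$ and $\beta\le\bar L|\alpha_i-\zeta_i|$. For fixed $\xi$, the $i$th coordinate covers, modulo 1, an arc of length

$$\min\{1,\ \alpha_i+L(\xi)|\alpha_i-\zeta_i|\}\ge\alpha_i+\beta L(\xi)/\bar L.$$

Over each point of this arc, the remaining coordinates cover a box with sides $\alpha_l\le1$. Integration gives $V\ge c\zeta_k\,w\prod_{l\ne i,k,n}\alpha_l$. Together with (7), this proves Lemma 5.1.

I describe a use of the lemma as *omitting $k$ and enlarging $i$*. The proof of (6) has three cases.

*Case 1: some $\zeta\in Z$ has its first $n-1$ coordinates positive.* There are finitely many such vectors. Choose one that maximizes the least of these coordinates, and order them so that $\zeta_1\ge\dots\ge\zeta_{n-1}=\gamma$. By maximality, $(\zeta_l-\gamma)_{l\le n-3}$ is irreducible.

Apply Lemma 3.4 with $r=n-3$ and $R=\zeta_{n-2}+\zeta_{n-1}$. We obtain $\zeta'\in Z$, again with $n-1$ positive coordinates and with $\zeta'_{n-2}\ge NR/2$, such that

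$$\zeta_1'\cdots\zeta_{n-2}'\ge(1-o(1))\frac q{2u_{n-2}^2}.$$

For small $\delta$, the pair $(\zeta',\delta)$ determines an anchor. Omit $n-1$ in Lemma 5.1 and let $\delta\to0$. This gives $M\zeta_1'\cdots\zeta_{n-2}'\le q$, and (6) follows.

Assume henceforth that Case 1 does not occur. Call $(\zeta,\delta)$ *admissible* if $\alpha\ge0$ and $\alpha_l\ge M\delta$ for every $l$, with the possible exception of one index $k$ for which $\zeta_k>0$. The original anchor is admissible. Admissible pairs satisfy $(n-1)M\delta\le1/q+\delta$, so $\delta$, $\alpha$, and $\zeta$ are bounded. Only finitely many $\zeta$ occur, and we may choose an admissible pair with $\delta$ largest.

*Case 2: this pair has some $\alpha_k=0$.* Then $k$ is the exceptional index, and $b_k=-\zeta_k/\delta\ne0$. The points of $G$ with $k$th coordinate zero form a group in $\mathbb R^n$. It is hollow, because a positive point of it with sum $1/q$ could be moved along $(b,-1)$ to a positive point of $G$ with the same sum. Theorem 4.1, with $n-1$ in place of $n$, gives (6).

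*Case 3: the pair determines an anchor.* Put $\gamma=M\delta$. When $\delta$ is increased with $\zeta$ fixed, the ratio $\alpha_l/\delta=b_l+\zeta_l/\delta$ decreases only if $\zeta_l>0$. No increase is admissible, so at least two indices have $\zeta_l>0$ and $\alpha_l\le\gamma$. We may name two of them $j$ and $k$ in such a way that

$$\alpha_j=\alpha_n=\gamma,\qquad 0<\alpha_k\le\gamma,\qquad \zeta_j>0,\quad\zeta_k>0,\tag{8}$$

and $\alpha_l\ge\gamma$ on the set $I$ of the other $n-3$ indices.

The vector $(\alpha_l-\gamma)_{l\in I}$ is irreducible, since otherwise (1) would give an admissible pair with larger $\delta$. Also $R=\alpha_j+\alpha_k+\alpha_n-\delta$ lies between $\gamma$ and $3\gamma$. Apply Lemma 3.4 to the coordinates in $I$, perform (1), and use the same letters for the new anchor. Relations (8) persist, and now

$$RP\ge(1-o(1))\frac q{u_{n-2}^2},\qquad\text{where}\quad P=\prod_{l\in I}\min(\alpha_l,\tfrac12).$$

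It suffices to show that $MPR\le2q$. Write

$$\alpha_k=\lambda\gamma,\qquad \zeta_k=X\gamma,\qquad \zeta_j=Y\gamma,$$

and note that $0<\lambda\le1$ and $R/2\le\min\{\frac12,\gamma(1+\lambda/2)\}$.

Suppose first that $X\le2$. Since Case 1 does not occur, some $i\in I$ has $\zeta_i\le0$. Omit $k$ and enlarge $i$. Here $\max(2,\rho)\le2/\lambda$, so

$$w\ge\min\{\tfrac12(1+\alpha_i),\ \alpha_i(1+\lambda/2)\}\ge(1+\lambda/2)\min(\alpha_i,\tfrac12).$$

The product in Lemma 5.1 includes $\alpha_j=\gamma$, and $MPR\le2q$ follows.

Suppose next that $X>2$ and $Y\ge1+X/2$. Omit $k$ and enlarge $j$. Now $\rho=X/\lambda$, and the second term in the definition of $w$ is

$$\gamma+\gamma(Y-1)\lambda/X\ge\gamma(1+\lambda/2).$$

Hence $w\ge R/2$, as required.

Suppose finally that $X>2$ and $Y<1+X/2$. Omit $j$ and enlarge $k$. Now $\max(2,\rho)\le1+X/2$, and the second term in $w$ is at least

$$\gamma\Big(\lambda+\frac{X-\lambda}{1+X/2}\Big)\ge\gamma(1+\lambda/2).$$

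Again $w\ge R/2$. This establishes (6), and with it Theorem 1.2(ii).

## 6 Examples

An empty vector is 1-hollow, so only the lower bounds remain. The use of Sylvester's numbers in such constructions goes back to Zaks, Perles, and Wills (1982), and for general $q$ to Ambro (2016). The examples below are assembled from a triangle and a slicing operation.

**Lemma 6.1.** For each integer $v\ge1$, the triangle $T_v$ with vertices $(1/v,0)$, $(0,1/v)$, and $(2v+1,2v-1)$ has no interior lattice point. For integers $v,K\ge2$, the vector

$$p(v,K)=(K-1)(v,v-1)+(K-2)(v+1,v)$$

has coprime positive coordinates, and $p(v,K)/K$ is interior to $T_v$.

An interior lattice point would have $x_1-x_2=0$ or $1$. The first of these lines meets $T_v$ between $(1/(2v),1/(2v))$ and $(1,1)$. The second meets it between the consecutive lattice points $f=(v,v-1)$ and $f'=(v+1,v)$. This gives the first statement.

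The vectors $f$ and $f'$ form a basis of $\mathbb Z^2$, which gives coprimality. The apex is $f+f'$, and the edges leave it in the directions $-f$ and $-f'$. The point $p(v,K)/K=f+f'-(f+2f')/K$ lies strictly between these edges and has sum greater than $1/v$. This proves the lemma.

**Lemma 6.2.** Let $S$ be a simplex with vertices $e_1/c_1,\dots,e_m/c_m$ and $y$, where the $c_i$ are positive integers. Put $\phi(x)=\sum_{i\ge2}c_ix_i-x_1$, and suppose that $0<\phi(y)\le1$. Let $S'\subset\mathbb R^{m-1}$ be the simplex with vertices

$$\frac{e_i}{c_i(c_1+1)}\quad(2\le i\le m),\qquad \frac{(y_2,\dots,y_m)}{1+c_1\phi(y)}.$$

(a) If $S'$ has no interior lattice point, neither has $S$.

(b) If $S'$ has no lattice point at all, and if $c_1\ge2$ and $\phi(y)<1$, then the lattice points of $S$ are the vectors $e_i$ with $c_i=1$.

At the vertices of $S$, the function $\phi$ takes the values $-1/c_1,1,\dots,1,\phi(y)$. Deleting the first coordinate carries the section $\phi=0$ onto $S'$. Every interior lattice point of $S$ lies in this section, which gives (a). In (b), a lattice point off the section must lie on the face spanned by the $e_i/c_i$ with $i\ge2$, where $x\ge0$ and $\sum c_ix_i=1$. This proves the lemma.

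*Hollow vectors.* Put $u=u_{n-1}$. Take $(a_{n-1},a_n)$ to be $u(2u+1,2u-1)$ or, when $u\ge2$, the vector $p(u,u)$. By Lemma 6.1, either pair is $u$-hollow. Define

$$a_j=u_j(a_{j+1}+\dots+a_n-1),\qquad j=n-2,\dots,1.$$

Apply Lemma 6.2(a) with all $c_i=u_j$ and $y=(a_j,\dots,a_n)/u_j$, so that $\phi(y)=1$. It shows successively that $(a_j,\dots,a_n)$ is $u_j$-hollow. Thus $a$ is $q$-hollow. Its smallest coordinate is $u(2u-1)$ for the first choice. For the second it is $2u^2-4u+1$, and the greatest common divisor is 1.

For $q=1$, the first choice gives

$$(3,1),\qquad(15,10,6),\qquad(429,286,78,66),\quad\dots$$

*Infinite families.* If $a\in\mathbb Z^{n-1}$ is $q$-hollow, so is $(a,L)$ for every positive integer $L$. Indeed, deleting the $n$th coordinate of a positive point of $G(a,L)$ with sum $1/q$ would contradict Lemma 2.1. This completes the proof of Theorem 1.2(iii).

If $q=1$ and $L$ is coprime to every $a_j$, then $(a,L)$ is actually empty. A lattice point other than a vertex would have the form $t(a,L)+\alpha$, with $\alpha\ge0$, $0<t<1$, and $t+\sum\alpha=1$. If $\alpha_n>0$, delete the last coordinate and decrease $t$ slightly, keeping the lattice point fixed; the result contradicts Lemma 2.1. If $\alpha_n=0$, then $tL$ is an integer, so no $ta_j$ is an integer. Every other $\alpha_j$ is then positive, and $\Delta(a)$ has an interior lattice point, which is impossible.

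Taking $L$ large proves Theorem 1.1(i). For $n=4$ we recover the family $(15,10,6,L)$ known to Sankaran and Santos.

*Exceptional empty vectors.* Let $q=1$, $n\ge4$, and $v=u_{n-1}/2\ge3$. Define

$$\begin{aligned}
(a_{n-1},a_n)&=p(v,v+1)=(2v^2-1,\ 2v^2-2v),\\
a_j&=u_j\sum_{j<i\le n-2}a_i+\frac{u_j}2(a_{n-1}+a_n-1),\qquad j=n-2,\dots,2,\\
a_1&=a_2+\dots+a_{n-2}-1.
\end{aligned}$$

The smallest coordinate is $a_n=u_{n-1}(u_{n-1}-2)/2$.

For $2\le j\le n-1$, let $S_j$ be the simplex, in the coordinates $j,\dots,n$, with vertices

$$\frac{e_i}{u_j}\quad(j\le i\le n-2),\qquad\frac{2e_{n-1}}{u_j},\qquad\frac{2e_n}{u_j},\qquad\frac{(a_j,\dots,a_n)}{1+u_j/2}.$$

The triangle $S_{n-1}$ contains no lattice point: its base contains none, and the rest of it is interior to $T_v$. For $j\le n-2$, Lemma 6.2 applies to $S_j$ with $\phi(y)=u_j/(u_j+2)<1$. The section is $S_{j+1}$, because

$$\Big(1+\frac{u_j}2\Big)\big(1+u_j\phi(y)\big)=1+\frac{u_{j+1}}2.$$

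By descending induction, $S_j$ has no lattice points for $j\ge3$, and $S_2$ has only $e_{n-1}$ and $e_n$.

Finally, the function $x_2+\dots+x_{n-2}-x_1$ lies between $-1$ and $1$ on $\Delta(a)$. It equals $-1$ only at $e_1$. Its zero section becomes $S_2$ when $x_1$ is deleted. It equals 1 on the face spanned by $e_2,\dots,e_{n-2}$ and $a$. There the last two coordinates are $t(a_{n-1},a_n)$, with $t$ the weight of $a$, and coprimality forces $t=0$ or $t=1$ at a lattice point. Every lattice point of $\Delta(a)$ is therefore a vertex. This completes the proof of Theorem 1.1.

For $n=5$ the construction gives the empty vector $(17199,\,12040,\,5160,\,881,\,840)$. The smallest coordinates in the three kinds of example, for $q=1$, are as follows.

| $n$ | 4 | 5 | 6 |
|---|---|---|---|
| Infinite empty family | 6 | 66 | 3,486 |
| Exceptional empty vector | 12 | 840 | 1,629,012 |
| Hollow vector | 66 | 3,486 | 6,521,466 |

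The first and third rows are asymptotically optimal. I suspect that they are exactly optimal for every $n$, but have not proved it. The second row is not optimal for $n=4$, where the true value is 32, and the factor of four in Theorem 1.1(ii) remains open.
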